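# PERFORMING WORK WHEN FAILURES ARE COSTLY TO DETECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Halpern, and Waarts showed that $t$ synchronous processes, all but one of which may crash, can perform $n$ commonly known units of work using $O(n+t)$ work and $O(t\log t)$ messages. They asked for a nontrivial lower bound on messages. We determine the optimal communication of deterministic protocols in two variants of their model, charging one unit per message regardless of its length. In the first variant the system is asynchronous and has a perfect failure detector, but a request to be told when a given process stops costs as much as a message. In the second the system is synchronous, but the work reaches the processes at arbitrary rounds, and a process is silent until it hears of it.

In both variants, for $n+4t\le W\le nt/21$, the least worst-case communication of a protocol that performs at most $W$ units of work is
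$$\Theta\Big(\frac{nt}{W-n}+t\log\frac{nt}{W}\Big).$$
The least effort (work plus communication) is $\Theta(n+t\log\min(n,t))$ for all $n,t\ge2$. In the asynchronous variant we also show that agreement tolerating $t-1$ crashes has communication complexity $\Theta(t\log t)$. The logarithmic lower bounds do not cover the original synchronous model with common knowledge.

**Key words.** fault-tolerance, work, failure detection, lower bounds, agreement, distributed systems

## 1. Introduction

Before a process takes over a job from processes that have failed, it has to find out that they have failed. If it then fails too, what it found out may be lost, and the next process must pay for it again. This paper determines how much of that repeated cost is unavoidable.

We study the problem of Dwork, Halpern, and Waarts [DHW], now called *Do-All*. There are $t\ge 2$ processes, numbered $0,\dots,t-1$, and $n$ units of work, each of which may safely be repeated. Processes may crash. All units must be performed in every execution in which some process does not crash. *Work* counts the units performed, with multiplicity, and a protocol is *work-optimal* if its work is $O(n+t)$. As in [DHW], a process that has crashed or terminated is *retired*.

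Protocol $\mathcal C$ of [DHW] is work-optimal and can be made to send $O(t\log t)$ messages. It takes exponential time, and it relies on inferring failures from silence. That inference is possible because the system is synchronous and everyone knows when the work began. The authors discuss dropping each assumption.

- For asynchronous systems they offer Protocol $\mathcal A$. It sends $O(t\sqrt t)$ messages and relies on a failure detector to tell each process about all its predecessors, which can take $t(t-1)/2$ notifications. They note that Protocol $\mathcal C$ has no evident asynchronous counterpart.
- For work that is not common knowledge, they propose that an informed process first distribute it by an agreement protocol. That protocol in turn has a designated sender and a known starting round.

We examine both settings, charging for all the communication used to discover failures.

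Formally, in the *asynchronous model*, steps and messages suffer arbitrary finite delays, and channels need not preserve order. A message is delivered at most once. It is eventually delivered if neither its sender nor its recipient retires. A process $p$ may issue a request $\mathrm{watch}(q)$, which no other process observes. The request yields at most one *notification*, and only after $q$ has retired. If $q$ retires and $p$ does not, the notification eventually arrives. *Communication* is the number of messages plus the number of watch requests, and *effort* is work plus communication. Sending a message and performing a unit are separate steps.

In the *late-arrival model* the system is synchronous, with common round numbers and no failure detector. The environment hands the job to any processes at any rounds, as when several sensors notice the same alarm at different times. A process is silent until it hears of the job. Details are in Section 4. In both models, protocols are deterministic unless we say otherwise.

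Our first result is an asynchronous protocol, Protocol $\mathcal E$, with work $O(n+t)$, communication $O(t\log t)$, and time $O(n+t\log t)$. It thus attains the bounds of Protocol $\mathcal C$ without synchrony, while paying for its failure detection.

We then prove that this is optimal for $n\ge t$. An asynchronous protocol that performs at most $W$ units must, in some execution, receive at least $t(\ln(nt/W)-2)$ notifications, however many messages it sends. So for any fixed $\epsilon>0$, even a protocol that may do the whole job $t^{1-\epsilon}$ times needs $\Omega(t\log t)$ notifications. Together with a second bound, this gives the optimal communication up to a constant factor for every $W$ between $n+4t$ and $nt/21$.

The same tradeoff holds in the late-arrival model, where all communication consists of messages. There our protocol takes $O(nt+t^2\log t)$ rounds. Handing the job to everyone in round 1 is a special case, so the work and message bounds of Protocol $\mathcal C$ are also obtained in polynomial time. Finally, we show that asynchronous agreement tolerating $t-1$ crashes has communication complexity $\Theta(t\log t)$.

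The results have three limitations. Like Protocol $\mathcal C$, our protocol uses long messages, of $O(t\log(n+t))$ bits. The lower bounds use executions in which almost all processes crash. And we do not claim that $t\log t$ messages are needed when notifications are free, or when the system is synchronous and the work is common knowledge.

### 1.1. Related Work

Most later work on Do-All in message-passing systems assumes synchrony and a common start. Much of it also charges for idle steps [DMY, GMY, GKS, CGKS]; see the book [GS]. Fischer and Gelles [FG] study the number of rounds needed in a congested clique. For asynchronous processes without a failure detector, Kowalski and Shvartsman [KS] prove work lower bounds that grow with the message delay. We know of no earlier superlinear lower bound on communication in either of our models.

Synchronous agreement with crashes can be solved with a linear number of messages [GMY]; see [CKO] for recent progress on doing so quickly. Theorem 5.1 shows that linear communication is impossible when a charged failure detector replaces synchrony. The theory of failure detectors [CT, CHT] asks what kind of information about failures is needed, whereas we count how many pieces are needed. Detectors that monitor individual processes on request are standard. One is used, for example, in Stoller's treatment of leader election [S].

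Our protocol takes three ideas from Protocol $\mathcal C$: nested groups, reporting to the members of a group in cyclic order, and treating failure detection as work. Protocol $\mathcal C$ uses deadlines to ensure that the best-informed process takes over. Ours lets a badly informed process take over, and bounds the total cost of catching up. The reduction from agreement to work in Section 5 is adapted from [DHW, Section 5].

The lower bound uses a random ordering of the processes, as in the standard proof of the Caro–Wei bound on independent sets [AS]. Harmonic sums arise in a related way in Anderson and Woll's analysis of contention [AW]. For asynchronous Write-All in shared memory, an $\Omega(n+t\log t)$ bound on total steps is known [BKRS]. Our bound concerns communication alone, and it persists when the work is polynomially above optimal. The $\Omega(t\log t)$ message bounds for election in complete networks [AG] rely on processes not knowing where their links lead. Here all addresses are known.

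## 2. An Asynchronous Protocol with Effort $O(n+t\log t)$

Suppose the working process reports each piece of work to the next live process in cyclic order. Then a crash destroys only a constant number of pieces, amortized. A process that takes over can find the latest surviving report by walking along the cycle. However, the walk may be long, and a process that crashes near the end of it leaves its successor to walk again.

We therefore record the progress of the walk in the same way, in a group of half the size. Walks in that group are recorded in a group of a quarter of the size, and so on. If every step of a walk were recorded, the cost could multiply from one level to the next. Recording every fourth step keeps the overhead at $O(t)$ per level.

### 2.1. Description of the Algorithm

The protocol has an integer parameter $b\ge1$. The work is divided into $m=\lceil n/b\rceil$ *chunks* of at most $b$ units each, numbered $1,\dots,m$.

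Let $H=\lceil\log_2t\rceil$. For $0\le h\le H$, the *level-$h$ group* of process $p$ is
$$G^p_h=\{q:\ 0\le q<t,\ \lfloor q/2^h\rfloor=\lfloor p/2^h\rfloor\}.$$
The groups of each level partition the processes. Level 0 consists of singletons, and level $H$ of a single group. A group of level $h\ge1$ is the union of at most two groups of level $h-1$, its *halves*. Groups of different levels are regarded as distinct even if they have the same members.

Each group $G$ of positive level has *slots* $1,2,3,\dots$, which its members own in cyclic order. Thus any $|G|$ consecutive slots have distinct owners, and slots $s$ and $s+|G|$ have the same owner.

Each process keeps a *view* with three components:

- a set $F$ of processes known to have retired, initially empty;
- a number $w$ of chunks known to be done, initially 0;
- a slot number $c[G]$ for each group $G$ of positive level, initially 0.

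We write $V\le V'$ if each component of $V$ is at most, or is contained in, the corresponding component of $V'$. To *merge* a view into one's own is to take the componentwise union or maximum. Each process also keeps private counters $\mathit{visits}[h]$, initially 0, that are not part of its view.

The code is in Figure 1. A process that has not retired answers requests at all times, including while it waits. The handler is atomic, and so are lines 13–14 taken together. Requests are tagged, and replies or notifications that belong to an earlier wait are ignored. A process may visit itself, in which case it handles its own request.

```
Main protocol
 1  for h := 1 to H do
 2      while some q < p in G_h^p is not in F do
 3          watch(q); wait for the notification; add q to F
 4          Checkpoint(h-1)
 5      Checkpoint(h)
 6  while w < m do
 7      j := w+1; perform chunk j; w := max(w,j); Checkpoint(H)
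 8  terminate

Checkpoint(h)                      {does nothing if h = 0}
 9  repeat
10      fresh := Visit(h); visits[h] := visits[h]+1
11      if 4 divides visits[h] then Checkpoint(h-1)
12  until fresh                    {fresh is local to this call}

Visit(h)                           {G denotes G_h^p}
13  s := least slot of G above c[G] whose owner q is not in F
14  send the request (G, s, own view) to q
15  watch(q); wait for the reply or the notification
16  if the reply (x,V) comes first then merge V; return x
17  else add q to F; return false

On receiving a request (G,s,V)
18  x := (c[G] < s)
19  merge V; c[G] := max(c[G],s)
20  reply (x, own view)
```
*Figure 1. Protocol $\mathcal E$; code for process $p$.*

### 2.2. Analysis and Proof of Correctness

Fix an execution. Process $p$ *takes charge* of $G^p_h$ when it reaches line 5 in iteration $h$. It makes no visit of level $h$ before then.

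**Lemma 2.1.**

*(a) The view of a process never decreases. In every view, all processes in $F$ have retired, and chunks $1,\dots,w$ have been performed.*

*(b) If two processes take charge of the same group, then one of them retires before the other takes charge.*

*Proof.* Part (a) is preserved by every line of the code. For (b), the higher-numbered process has the other in $F$ when it leaves the loop at line 2. ∎

A request $(G,s,V)$ *claims* slot $s$ of $G$ if the test in line 18 succeeds. We then call $V$ the *deposit* of that slot. A slot is claimed at most once, since afterwards its owner has $c[G]\ge s$.

**Lemma 2.2.** *Suppose that at some moment a view $U$, held by a process or contained in a message, has $c[G]\ge s\ge1$. Then either the owner of slot $s$ of $G$ has retired, or that slot has been claimed and its deposit is at most $U$.*

*Proof.* We use induction on the steps of the execution. The assertion is vacuous for the initial views, and once true of a view it stays true. It is preserved by copying a view, and by increasing $F$ or $w$. It is preserved by merging, because a merged view with $c[G]\ge s$ lies above one of its two constituents that has $c[G]\ge s$.

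The only other change to a view is the assignment to $c[G]$ in line 19, when a request $(G,s',V)$ claims slot $s'$. The new view lies above the merged view, so only the slots $s$ newly covered by the counter need attention. These exceed the counter in $V$. If $s<s'$, then by line 13 the owner of $s$ is in the set $F$ of $V$, and so has retired. If $s=s'$, the slot has just been claimed, and the new view lies above its deposit $V$. ∎

It follows that *the slots of a group are claimed in increasing order*. Indeed, when $s$ is claimed, every smaller slot either has been claimed already or has a retired owner.

Call a claim in $G$ *final* if no slot of $G$ with the same owner is claimed later. There are at most $|G|$ final claims in $G$. The next lemma says that no other deposit can be lost.

**Lemma 2.3.** *Let $G$ have level $h\ge1$, and let $D$ be the deposit of a claim in $G$ that is not final. Suppose that $p\in G$ begins a call of Checkpoint$(h)$ after this claim, and that the call returns. Then on return the view of $p$ is at least $D$.*

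*Proof.* Let $s$ be the slot and $q$ its owner. The last level-$h$ visit of the call claims some slot $s'$. Since claims occur in increasing order, $s'>s$. If $q$ has not retired when the reply to that visit is composed, then by Lemma 2.2 the reply contains a view at least $D$, and $p$ merges it.

Suppose instead that $q$ has retired by then, so that $q\ne p$. As the claim of $s$ is not final, another slot $s''\ge s+|G|$ owned by $q$ was claimed before $q$ retired. Process $p$ owns a slot $s^*$ with $s<s^*<s''$. When $s''$ was claimed, $p$ had not retired, so by Lemma 2.2 slot $s^*$ had been claimed earlier. At that earlier moment the counter of $p$ became $s^*>s$, and $q$ had not retired. By Lemma 2.2 again, the view of $p$ has been at least $D$ ever since. ∎

We count three kinds of *operations*: visits of level $h$, *waits* of level $h$ (line 3 in iteration $h$), and performances of a chunk. The last are assigned level $H+1$. A completed operation has an *outcome*, which is a statement about views:

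- "$q\in F$" for a wait on $q$, or for a visit to $q$ that ends with a notification;
- "$c[G]\ge s$" for a visit to slot $s$ of $G$ that ends with a reply;
- "$w\ge j$" for a performance of chunk $j$.

The outcome is false of the process's view when the operation is selected, in line 2, 7, or 13. It is true of that view from the end of the operation on.

Put $r=4$ for visits and $r=1$ for the other two kinds. Every $r$th operation of a given kind and level $h$ by a process is followed by a call of Checkpoint$(h-1)$.

**Lemma 2.4.** *Let $C$ be a group of level $h-1$, where $1\le h\le H+1$. Consider the operations of one kind and of level $h$ begun by members of $C$. After at most $2r|C|$ of them are discarded, the rest are completed and have pairwise different outcomes.*

*Proof.* Divide these operations, for each process, into consecutive runs of $r$, the last of which may be shorter. Discard the last run of a process unless it is a full run whose following call of Checkpoint$(h-1)$ returns. This discards at most $r|C|$ operations. A single process never obtains the same outcome twice, so if $h=1$ we are done.

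Let $h>1$. To each remaining run assign the claim made by the last level-$(h-1)$ visit of the call that follows it. Different runs are assigned different claims in $C$. The deposit of the assigned claim satisfies all the outcomes of the run. Discard the runs whose claims are final, which removes at most $r|C|$ more operations.

Now take remaining operations of two different processes $p,p'\in C$. Both processes took charge of $C$, so by Lemma 2.1(b) we may assume that $p$ retired before $p'$ took charge. On taking charge, $p'$ called Checkpoint$(h-1)$ in line 5. This call began after the claim assigned to the run of $p$, and it returned before $p'$ selected any operation of level $h$. By Lemma 2.3, the outcome of the operation of $p$ was by then true of the view of $p'$. It therefore differs from the outcome of the operation of $p'$. ∎

**Lemma 2.5.** *Let $G$ have level $h\ge1$. If the members of $G$ make $K$ calls of Checkpoint$(h)$, then they begin at most $2K+12|G|$ visits of level $h$.*

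*Proof.* We first bound the number of claims in $G$. Each is made by a different visit. A claiming visit that ends with a reply, or that never ends, is the last level-$h$ visit of its call. There are at most $K$ of these.

Every other claiming visit ends with a notification, and there is at most one such visit to each $q\in G$. To see this, note that visits to $G$ do not overlap in time, by Lemma 2.1(b). A second such visit would therefore begin after $q$ had retired, and it could claim nothing. So there are at most $K+|G|$ claims.

If a visit to slot $s$ ends with a reply, then $s$ has been claimed, by Lemma 2.2 applied to the owner's view at line 20. Adding the outcomes "$q\in F$", we find that visits to $G$ have at most $K+2|G|$ different outcomes. By Lemma 2.4, the members of a half $C$ begin at most $K+2|G|+8|C|$ visits. Summing over the at most two halves gives the bound. ∎

To measure time, we suppose that all processes start at time 0 and that local steps are instantaneous. A message delivery or a unit of work takes at most one time unit. So does a notification, counted from the later of the request and the retirement.

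**Theorem 2.6.** *In every execution of Protocol $\mathcal E$,*

*(a) at most $n+2tb$ units of work are performed;*

*(b) at most $4m+36tH$ visits are begun, and the communication is at most $12m+110tH$;*

*(c) every process retires, and a process terminates only after all the work is done;*

*(d) all processes have retired by time $O(n+tb+t\log t)$.*

*In particular, $b=\lceil n/t\rceil$ gives work at most $3n+2t$, communication $O(t\log t)$, and time $O(n+t\log t)$.*

*Proof.* By Lemma 2.4 with $h=H+1$, all but at most $2t$ of the chunk performances are of different chunks. This proves (a), and shows that at most $m+2t$ performances are begun.

Consider the waits of level $h$ in a level-$h$ group $G$. They occur only if $G$ has two halves. They are made by members of the upper half $C$, and they concern members of $G\setminus C$. By Lemma 2.4 they number at most $|G\setminus C|+2|C|\le2|G|$. So each level has at most $2t$ waits.

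Let $K_h$ be the total number of calls of Checkpoint$(h)$, and $N_h$ the total number of visits of level $h$. Lemma 2.5 gives $N_h\le2K_h+12t$. Counting the calls in lines 5 and 7 gives $K_H\le m+3t$. For $1\le h<H$, counting the calls in lines 5, 4, and 11 gives
$$K_h\le t+2t+\tfrac14N_{h+1}\le\tfrac12K_{h+1}+6t.$$
By downward induction, $K_h\le2^{h-H}m+12t$, and so $N_h\le2^{h-H+1}m+36t$. The sum over all levels is at most $4m+36tH$. A visit costs at most two messages and one watch request, and a wait costs one watch request. This proves (b).

For (c), suppose that $p$ is the lowest-numbered process that never retires. Each of its waits ends, since all lower-numbered processes retire. Each of its visits ends, since either the owner retires or its reply arrives. Process $p$ begins only finitely many operations, so it reaches line 8, a contradiction. A process at line 8 has $w=m$, so all the work is done by Lemma 2.1(a).

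For (d), consider the period during which $p$ is the lowest-numbered process that has not retired. Within it, each visit of $p$ takes at most three time units, each wait at most one, and each unit of work at most one. These periods cover the execution, so (a) and (b) give the bound. ∎

### 2.3. Trading Work for Communication

**Corollary 2.7.** *If $n+4t\le W\le nt/21$, there is an asynchronous protocol with work at most $W$ and communication $O\big(nt/(W-n)+t\log(nt/W)\big)$.*

*Proof.* If $W<6n$, use Protocol $\mathcal E$ with $b=\lfloor(W-n)/2t\rfloor$. The work is at most $W$, and $m\le4nt/(W-n)+1$. Since $t<6nt/W$ and $nt/W\ge21$, we have $H=O(\log(nt/W))$.

If $W\ge6n$, divide the processes as evenly as possible into $g=\lfloor W/6n\rfloor$ teams. The size $u$ of a team satisfies $2\le u\le13nt/W$. Each team runs Protocol $\mathcal E$ on the whole job by itself, with $b=\lceil n/u\rceil$. It performs at most $3n+2u$ units, with communication $O(u\log u)$. The total work is at most $3gn+2t\le W$, and the total communication is $O(t\log(nt/W))$. ∎

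## 3. A Matching Lower Bound

A process that hears from nobody must either keep learning of failures or do all the work itself. We run the processes one at a time, in random order, and crash each as soon as it can get no further alone. When $k$ processes remain, the current one typically learns of about $t/k$ failures first. None of this knowledge reaches the others, so the costs add up to a harmonic sum.

We begin with the combinatorial part. Suppose that for every process $p$ and every $1\le k\le t$ we are given a list $L(p,k)$ of distinct processes other than $p$. Consider an ordering $p_t,p_{t-1},\dots,p_1$ of the processes, in which $p_t$ comes first. Let $x_k$ be the length of the longest prefix of $L(p_k,k)$ that contains none of $p_{k-1},\dots,p_1$. Say that *stage $k$ is complete* if this prefix is the entire list. Stage 1 is always complete.

**Lemma 3.1.** *Let the ordering be uniformly random, and let $\lambda$ be the expected number of complete stages. Then*
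$$\mathbb E\sum_{k=1}^t x_k\ \ge\ t\Big(\ln\frac t\lambda-2\Big).$$

*Proof.* Fix $k$ and condition on $p_k=p$. Extend $L(p,k)$ in any fixed way to a list of all $t-1$ other processes. The processes $p_{k-1},\dots,p_1$ occupy a uniformly random set of $k-1$ positions in it. They cut the other $t-k$ entries into $k$ possibly empty gaps, whose sizes have the same distribution. So the size $y$ of the first gap has mean $t/k-1$.

If the stage is not complete, then $x_k=y$. Given that it is complete, the $k-1$ positions are uniformly distributed in the extension, and $y-x_k$ is the size of the first gap there. Its conditional mean is $(t-k-|L(p,k)|)/k\le t/k$.

Let $\phi_k$ be the probability that stage $k$ is complete. Averaging over $p$, we obtain
$$\mathbb E\,x_k\ge(1-\phi_k)\,t/k-1.$$
The $\phi_k$ lie in $[0,1]$ and sum to $\lambda\ge1$. The sum $\sum_k\phi_k/k$ is largest when the weight is on the smallest indices, so
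$$\sum_k\frac{\phi_k}{k}\le\int_0^\lambda\frac{dz}{\lceil z\rceil}\le1+\ln\lambda.$$
Since $\sum_{k=1}^t1/k\ge\ln t$, the lemma follows. ∎

**Theorem 3.2.** *If an asynchronous protocol for Do-All performs at most $W$ units in every execution, then in some execution at least $t(\ln(nt/W)-2)$ notifications are received.*

*Proof.* For each $p$, fix an execution in which all other processes crash before taking a step and $p$ does not crash. In it, $p$ performs all $n$ units. Let $\alpha_p$ be the finite prefix that ends when it has done so. For every $k$, let $L(p,k)$ list the processes about which $p$ is notified in $\alpha_p$, in order of first notification.

Given an ordering, we build an execution in stages $k=t,\dots,1$. All messages between different processes are delayed until the stages are over. In stage $k$ only $p_k$ takes steps. It repeats $\alpha_{p_k}$, stopping just before the first notification about one of $p_{k-1},\dots,p_1$, or at the end if there is none. Then it crashes, unless $k=1$. After stage 1 the execution continues fairly.

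This execution is legal. Process $p_k$ has received nothing before its stage, so it can behave as in $\alpha_{p_k}$. Each notification it receives concerns an earlier process, which has crashed. Every message or notification that is never delivered is addressed to a process that retires.

In stage $k$ at least $x_k$ notifications are received, and in a complete stage at least $n$ units are performed. Hence no ordering has more than $W/n$ complete stages. By Lemma 3.1, some ordering has $\sum_kx_k\ge t(\ln(nt/W)-2)$. ∎

The bound on communication does not depend on delaying messages. Let $L(p,k)$ instead list the other processes that $p$ addresses in $\alpha_p$, by a message or a watch request. Stop $p_k$ just before it addresses a live process. Then no message is ever in transit to another live process during the stages, and the same argument bounds the communication. So it would not help if notifications were guaranteed to arrive after the retired process's last messages.

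When $W$ is close to $n$, a different cost dominates, because work must be reported often.

**Lemma 3.3.** *If a protocol for Do-All performs at most $W$ units in every execution, where $W\ge n+t$, then in some execution it sends at least $\frac{nt}{4(W-n)}-t$ messages.*

*Proof.* Let $\beta=\lfloor(W-n)/(t-1)\rfloor+1$. Run the protocol fairly. As long as fewer than $t-1$ processes have crashed, crash a process as soon as it has performed $\beta$ units since it last sent a message (or since the start, if it has sent none).

Suppose that $t-1$ processes crash. Modify the execution so that each of them crashes just after sending its last message, or at the start if it sends none. No other process sees a difference, since the notifications can be delivered at the same points as before. All $n$ units are performed in the modified execution. The original therefore performs at least $n+(t-1)\beta>W$ units, a contradiction.

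Thus the crash rule applies throughout. The messages of a process divide its steps into intervals, each containing at most $\beta$ units. If $M$ messages are sent in all, then $n\le\beta(M+t)$. Finally, $\beta\le2(W-n)/(t-1)\le4(W-n)/t$. ∎

**Theorem 3.4.** *For deterministic protocols in the asynchronous model, the following hold.*

*(a) If $n+4t\le W\le nt/21$, the least worst-case communication of a protocol with work at most $W$ is*
$$\Theta\Big(\frac{nt}{W-n}+t\log\frac{nt}W\Big).$$

*(b) For $n,t\ge2$, the least worst-case effort is $\Theta(n+t\log\min(n,t))$, and a work-optimal protocol attains it.*

*Proof.* The upper bound in (a) is Corollary 2.7. Let $Q$ be the worst-case communication of a protocol with work at most $W$. Every notification answers a different watch request, and $\ln(nt/W)\ge3$. So Theorem 3.2 gives $Q\ge\frac t3\ln(nt/W)\ge t$. Lemma 3.3 then gives $2Q\ge Q+t\ge nt/(4(W-n))$.

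For the upper bound in (b), use Theorem 2.6 if $n\ge t$. If $n<t$, form teams of between $n$ and $2n$ processes, and let each run Protocol $\mathcal E$ with $b=1$. The work is at most $3t$ and the communication is $O(t\log n)$.

For the lower bound in (b), let $\mu=\min(n,t)$, and let $W\ge n$ be the worst-case work of a protocol. Either $W\ge t/21$ or Theorem 3.2 gives $t$ notifications. So the effort is $\Omega(n+t)$, which suffices when $\mu\le e^8$. Now let $\mu>e^8$. If $W\ge nt/\sqrt\mu$, then $W\ge t\sqrt\mu\ge t\ln\mu$. Otherwise Theorem 3.2 gives at least $t(\frac12\ln\mu-2)\ge\frac t4\ln\mu$ notifications. ∎

## 4. Work That Is Not Common Knowledge

We now return to the synchronous system of [DHW]. In each round a process may perform a unit of work and then exchange messages. A process that crashes while sending sends an arbitrary subset of that round's messages. All processes know $n$, $t$, and the round number.

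In the *late-arrival model*, the environment may hand the job to any processes at any rounds. A process is *dormant* until it is handed the job or receives a message, and messages may carry the job. A dormant process neither works nor sends. All $n$ units must be performed if the job is handed to a process that does not crash. Communication is the number of messages.

The loop in lines 2–4 of Protocol $\mathcal E$ served only to establish Lemma 2.1(b). The rest of the counting does not depend on the order in which processes take charge. We can therefore replace that loop by the clock.

Divide time into *turns* of $T=n+8m+72tH+1$ rounds, and give turn $i$ to process $i\bmod t$. A process that is no longer dormant answers requests and waits for the start of its next turn. It then runs Figure 1 without lines 2–4. A visit takes two rounds, and the absence of a reply serves as the notification. Call this Protocol $\mathcal E'$.

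**Theorem 4.1.** *In every execution of Protocol $\mathcal E'$ in the late-arrival model,*

*(a) at most $n+2tb$ units of work are performed;*

*(b) at most $8m+72tH$ messages are sent;*

*(c) if a process that does not crash is handed the job, then all the work is done within $(t+1)T=O(nt+t^2\log t)$ further rounds.*

*Proof.* Suppose for the moment that a process still running at the end of its turn is made to crash. Then Lemma 2.1(b) holds. Lemma 2.1(a) holds too, since only a retired process fails to reply. The proofs of Lemmas 2.2–2.5 and Theorem 2.6(a),(b) now apply, with no waits. So at most $n+2tb$ units are performed, and at most $4m+36tH$ visits are begun, each costing at most two messages.

A running process spends every round on work or on a visit, and it performs no chunk twice. It therefore runs for at most $n+2(4m+36tH)<T$ rounds, and the supposed crash never occurs. A process that does not crash begins its turn within $tT$ rounds of ceasing to be dormant. It terminates during that turn, with $w=m$. ∎

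The lower bound needs some care, because a process may act differently depending on the round in which it is handed the job. This is why the lists in Lemma 3.1 may depend on $k$.

**Theorem 4.2.** *If a protocol for the late-arrival model performs at most $W$ units in every execution, then in some execution it sends at least $t(\ln(nt/W)-2)$ messages.*

*Proof.* We define rounds $1=r_t<r_{t-1}<\dots<r_1$. Given $r_k$, consider for each $p$ the execution in which all other processes crash at the start and $p$ is handed the job in round $r_k$. Let $\alpha_{p,k}$ be its prefix up to the moment when $p$ has performed all $n$ units. Choose $r_{k-1}$ later than the end of every $\alpha_{p,k}$. Let $L(p,k)$ list the other processes to which $p$ sends in $\alpha_{p,k}$, in order of first message, with ties broken arbitrarily.

Given an ordering, hand the job to $p_k$ in round $r_k$. We maintain the invariant that just before this, $p_t,\dots,p_{k+1}$ have crashed and all other processes are dormant. Then $p_k$ begins by behaving as in $\alpha_{p_k,k}$.

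If stage $k$ is complete, $p_k$ performs all $n$ units without sending to another live process. We then crash it at once, unless $k=1$. If the stage is not complete, we crash $p_k$ in the first round in which it would send to another live process. In that round we let it send exactly the messages addressed to crashed processes.

In either case $p_k$ sends at least $x_k$ messages, and the invariant is preserved. No ordering has more than $W/n$ complete stages, so Lemma 3.1 gives the bound. ∎

**Corollary 4.3.** *Both parts of Theorem 3.4 hold in the late-arrival model.*

*Proof.* For the upper bounds, use Protocol $\mathcal E'$ in place of Protocol $\mathcal E$, with the same teams and chunk sizes. For the lower bounds, use Theorem 4.2 in place of Theorem 3.2. The proof of Lemma 3.3 applies when every process is handed the job in round 1, with each crash placed between a unit of work and the sending that would follow it. ∎

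## 5. Application to Agreement

In the agreement problem each of the $t$ processes has an input, and up to $t-1$ processes may crash. Every process that does not crash must decide on the input of some process, and all such decisions must be equal. Agreement is *uniform* if the decisions of processes that later crash must also be equal to these.

**Theorem 5.1.** *In the asynchronous model,*

*(a) uniform agreement can be solved with communication $O(t\log t)$;*

*(b) every deterministic protocol for agreement, even nonuniform and with binary inputs, has an execution with at least $\frac t2(\ln t-1)$ notifications.*

*Proof.* (a) Run Protocol $\mathcal E$ with $n=t$ and $b=1$. When a process first reaches line 6, it fixes its *value*. This is the first value it has received, or its own input if it has received none. To perform unit $q+1$, a process sends its value to $q$, watches $q$, and waits for an acknowledgment or a notification. Values are acknowledged at all times, and they are not included in views. At line 8 a process decides on its value.

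Every unit ends unless its performer crashes. At most $3t$ units are begun, each with communication at most 3. So Theorem 2.6 gives termination and the communication bound. Every value is the input of some process.

Let $a_1<a_2<\cdots$ be the processes that reach line 6, and let $v_1,v_2,\dots$ be their values. Each retires before the next reaches line 6. We show by induction on $i$ that

$(*)$ every value sent by one of $a_1,\dots,a_i$ to a process above $a_i$ equals $v_i$.

This is clear for $i=1$. Assume it for $i$. Then $v_{i+1}=v_i$ whenever $a_{i+1}$ receives a value before reaching line 6.

If none of $a_1,\dots,a_i$ sends a value to a process above $a_{i+1}$, then $(*)$ holds for $i+1$. Suppose that one of them does. A unit is begun only after all earlier units have been completed, so the unit addressed to $a_{i+1}$ had been completed by then. Since $a_{i+1}$ had not retired, that unit ended with an acknowledgment. Hence $v_{i+1}=v_i$, and again $(*)$ holds for $i+1$.

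If $a_i$ decides, then all units have been completed. Every later $a_j$ has therefore received a value before reaching line 6, and so $v_j=v_{j-1}$. Thus all decisions are equal.

(b) For each $p$ and each $v\in\{0,1\}$, fix an execution in which all inputs are $v$, all other processes crash before taking a step, and $p$ does not crash. In it $p$ decides $v$. Let $\alpha_p^v$ be the prefix up to that decision. Let $L_p^v$ list the processes about which $p$ is notified in this prefix, in order of first notification.

For $p\ne q$, either $q\in L_p^0$ or $p\in L_q^1$. Otherwise we could give $p$ input 0 and $q$ input 1, crash all other processes at the start, and run $\alpha_p^0$ and $\alpha_q^1$ while delaying the messages between $p$ and $q$. The two processes would then decide differently. Counting ordered pairs gives
$$\sum_p\big(|L_p^0|+|L_p^1|\big)\ge t(t-1).$$

Choose $v$ with $\sum_p|L_p^v|\ge t(t-1)/2$. Give every process input $v$, and carry out the stages of Theorem 3.2 with the prefixes $\alpha_p^v$ and a random ordering. The first $i$ entries of $L_p^v$ all precede $p$ with probability $1/(i+1)$. Since these probabilities decrease with $i$, the expected number of notifications is at least
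$$\sum_p\sum_{i=1}^{|L_p^v|}\frac1{i+1}\ \ge\ \sum_p\frac{|L_p^v|}{t-1}\sum_{i=1}^{t-1}\frac1{i+1}\ \ge\ \frac t2(\ln t-1).$$
Some ordering attains this bound. ∎

## 6. Conclusions

For $n\ge t$, the effort $n+t\log t$ of Protocol $\mathcal C$ is the optimal order in two settings where that protocol does not run. One is an asynchronous system that pays for failure detection. The other is a synchronous system in which the work arrives unannounced. In both, Theorem 3.4(a) gives the rate at which work can be exchanged for communication, so the two need not be weighted equally.

Several questions remain. We do not know the optimal communication as a function of the number of crashes, or whether $O(t\log t)$ can be achieved in these models with messages of logarithmic length. It would also be interesting to know whether the late-arrival model admits a work-optimal protocol with $O(t\log t)$ messages and $O(n+t)$ rounds.
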